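# The Size of Representing Graphs for Hierarchical b-Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hierarchical $b$-matching, every set of a laminar family has a bound on the sum of the degrees of its vertices. Emek, Kutten, Shalom and Zaks reduce this problem to ordinary matching by attaching to the input a graph that enforces the bounds. We ask how small such a *representing graph* can be. We consider hierarchies in which single vertices have bound one, and unweighted representing graphs that work for every input graph. For $n$ vertices and depth at most $h$, where $2\le h\le n$, the optimal size in the worst case is
$$\Theta\left(n\cdot\min\left\{h,\ \frac{\log n}{\log(2\log_h n)}\right\}\right).$$
We also determine the optimal size, up to a constant factor, for every single hierarchy in which, after a simple normalization, no two sibling groups have a total bound exceeding that of their parent. This covers all chains. Without the sibling condition our formula remains an upper bound, but it can be too large by a logarithmic factor.

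## 1 Introduction

Degree constraints are often handled by replacing them with a graph that enforces them, and then solving an ordinary matching problem. The method goes back to Tutte [16]. Sparse replacements that depend on a current solution are given in [8]. In [15] the method is applied to the parity problem of gammoids, a class that contains the laminar matroids (see [6]).

Hierarchical $b$-matchings, or H-matchings, are studied in [5], where a *representing graph* reduces the problem to ordinary matching. The weighted problem is solved in [12], and the related laminar matroid parity problem is reduced to $b$-matching in [10]. For $n$ vertices of bound one, the graph of [5] can have $\Theta(n^3)$ edges. Replacing its complete bipartite subgraphs by superconcentrators [17] gives $O(nh)$ edges for depth $h$, which can still be quadratic.

We ask for the smallest representing graph. The question is relevant when the hierarchy is fixed and the graph varies. For instance, the racks and halls of a data center have permanent bounds, while the pairs of machines that request a connection change in every round. To our knowledge, no superlinear lower bound was known. The closest measure is the arc-complexity of gammoids, which is conjectured in [1] not to be linearly bounded.

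We give two answers, both for unweighted representing graphs that do not depend on the input graph. The first is the tight worst-case bound displayed in the abstract. It grows linearly with the depth up to $h\approx\log n/\log\log n$. It then stays at $\Theta(n\log n/\log\log n)$ up to $h=2^{(\log n)^{1-\varepsilon}}$, and it is $\Theta(n\log n)$ from $h=n^{\varepsilon}$ on, for any fixed $0<\varepsilon<1$. The second is a greedy construction whose size is within a constant factor of the optimum for every *separated* hierarchy, as defined in Section 2. The lower bounds make no assumption on the structure of the representing graph.

Several ingredients come from earlier work. The passages between general matchings, bipartite matchings and disjoint paths are those of [4] and [9]. Our charging argument resembles the information transfer method of [14]. Covers of triangular matrices by rectangles are studied in [2], and the labels in Section 3.4 are 2-hop labels in the sense of [3].

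Section 2 defines the problem and lists the tools we use. Section 3 contains the constructions and the lower bounds. Section 4 discusses consequences and open problems.

## 2 Preliminaries

**Hierarchies:** Logarithms are binary. A *hierarchy* $\mathcal H=(V,\mathcal L,b)$ consists of a set $V$ of $n$ elements, a laminar family $\mathcal L$ of non-empty sets that contains $V$ and all singletons, and positive integers $b_L$ for $L\in\mathcal L$, with $b_{\{v\}}=1$. The sets of $\mathcal L$ that are not singletons are *groups*. The children of $L$ in the inclusion tree form the set $\mathrm{ch}(L)$. The *depth* is the largest number of groups containing one element.

A set $X\subseteq V$ is *independent* if $|X\cap L|\le b_L$ for all $L\in\mathcal L$. The independent sets form a matroid, whose rank function we denote by $r$. An *H-matching* of a graph $G$ on $V$ is a matching $F$ whose vertex set $V(F)$ is independent. The largest size of one is $\mathrm{opt}(G)$. A general instance of [5] takes this form once each edge is repeated according to its capacity, each end of each copy becomes an element, and each original vertex becomes the set of its ends.

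We assume $r(V)\ge2$, as otherwise every H-matching is empty. Replacing each $b_L$ by $\min\{r(L),2\lfloor r(V)/2\rfloor\}$ does not change the H-matchings. So all hierarchies are taken in the following *normal form*: $b_V$ is even, and every group $L$ satisfies
$$\max_{K\in \mathrm{ch}(L)}b_K\le b_L\le\sum_{K\in \mathrm{ch}(L)}b_K .$$
Then $r(L)=b_L$, and for every group $L$,
$$r(X\cap L)=\min\Big\{b_L,\sum_{K\in \mathrm{ch}(L)}r(X\cap K)\Big\}.\tag{1}$$

A hierarchy in normal form is *separated* if $b_K+b_{K'}\le b_L$ whenever $K$ and $K'$ are distinct groups with the same parent $L$. It is a *chain* if its groups are totally ordered by inclusion. Every chain is separated.

**Representing graphs:** The size of a maximum matching of a graph $R$ is denoted by $\nu(R)$. A graph $R$ with $V\subseteq V(R)$ *represents* $\mathcal H$ if
$$\nu(R\cup G)=\nu(R)+\mathrm{opt}(G)\quad\text{for every graph } G \text{ on } V.$$
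For unit vertex bounds, the graph of [5] is such a union $R\cup G$, with every edge of $G$ subdivided twice. We study the following problem, whose optimum we denote by $\sigma(\mathcal H)$.

> **Min Representing Graph**
> **Input:** A hierarchy $\mathcal H$.
> **Output:** A graph $R$ representing $\mathcal H$ whose *size* $|V(R)|+|E(R)|$ is minimum.

**Lemma 1.** *If $\nu(R-X)=\nu(R)-|X|+r(X)$ for all $X\subseteq V$, then $R$ represents $\mathcal H$.*

*Proof.* With $F$ ranging over the matchings of $G$,
$$\nu(R\cup G)=\max_F\big(|F|+\nu(R-V(F))\big)=\nu(R)+\max_F\big(r(V(F))-|F|\big).$$
If $F$ is an H-matching, then $r(V(F))-|F|=|F|$. For any $F$, a largest independent subset of $V(F)$ contains both ends of at least $r(V(F))-|F|$ edges of $F$. Hence the last maximum is $\mathrm{opt}(G)$. ∎

**Matchings:** We use two classical theorems, both found in [11]. The *König–Ore formula* says that a bipartite graph with a side $A$ has matching number $|A|-\max_{S\subseteq A}(|S|-|N(S)|)$.

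For the *Gallai–Edmonds theorem*, let $D_0$ be the set of vertices of $R$ missed by some maximum matching. Let $A_0=N(D_0)\setminus D_0$, and let $C_0$ be the remaining vertices. The theorem states the following.

- Each component of $R[D_0]$ has a perfect matching after any one of its vertices is deleted.
- Each non-empty $S\subseteq A_0$ has neighbors in more than $|S|$ of these components.
- Every maximum matching consists of a perfect matching of $R[C_0]$, a near-perfect matching of each component of $R[D_0]$, and a matching of $A_0$ into distinct components.

We also use repeatedly that augmenting a matching never uncovers a vertex.

**Networks:** A *network* $\Gamma$ is a loopless digraph with a set of sources of in-degree zero, a disjoint set of sinks of out-degree zero, and a set $I$ of remaining vertices. Its *split graph* has a vertex $x^+$ for every non-sink $x$ and a vertex $x^-$ for every non-source $x$. Its edges are $x^+y^-$ for every arc $xy$, and $x^+x^-$ for every $x\in I$. Disjoint paths are always vertex-disjoint. The next lemma is standard [9].

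**Lemma 2.** *The split graph of $\Gamma$ has matching number $|I|+\kappa$, where $\kappa$ is the largest number of disjoint paths from sources to sinks.*

*Proof.* The edges $x^+x^-$ form a matching of size $|I|$. Its families of disjoint augmenting paths correspond to the families of disjoint source-sink paths of $\Gamma$. ∎

An *$m$-superconcentrator* is an acyclic digraph with $m$ inputs and $m$ outputs in which, for every $k$, any $k$ inputs are joined to any $k$ outputs by $k$ disjoint paths. Superconcentrators of size $O(m)$ exist [17], and the explicit ones of [7] can be built in time $O(m)$.

## 3 The Size of Representing Graphs

We first attach a number to a hierarchy by cutting a tree into pieces (Section 3.1). This number bounds $\sigma$ from above for every hierarchy (Section 3.2), and from below for separated ones (Section 3.3). We then derive the worst-case bound (Section 3.4), and show that separation cannot be dropped from the lower bound (Section 3.5).

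### 3.1 Dissections

For a group $L$ let $q_L=\sum_{K\in \mathrm{ch}(L)}b_K-b_L\ge0$. These numbers sum to $n-b_V$.

**Definition 3.** A *slot tree* $T$ of $\mathcal H$ is a rooted tree with leaf set $V$, built bottom-up. For a singleton put $c_{\{v\}}=t_{\{v\}}=v$. For a group $L$, connect the nodes $t_K$, $K\in\mathrm{ch}(L)$, by an arbitrary binary tree of new *join nodes*, and call its root $c_L$. Above $c_L$ place a path of $q_L$ new nodes, the *slots* of $L$. Let $t_L$ be the highest slot of $L$, or $c_L$ if $q_L=0$.

For $Z\subseteq V$ we define a function $f_Z$ on the nodes of $T$. At a leaf it is $1$ if the leaf is in $Z$, and $0$ otherwise. At a join node it is the sum of its values at the children. At a slot with child $u$ it is $\max\{0,f_Z(u)-1\}$. Informally, $Z$ is the set of elements that an H-matching leaves unused. Each of them sends a token upwards, and each slot absorbs one token if it can. By (1) and induction,
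$$f_Z(t_L)=b_L-r(L\setminus Z).\tag{2}$$

A *piece* $P$ is a connected subgraph of $T$, rooted at its highest node. Its subtree rooted at $w\in P$ is $P_w$.

**Definition 4.** Let $u$ be a non-root node of a piece $P$. Its *supply* is $\alpha(u)=f_{V\cap P}(u)$. Its *demand* $\delta(u)$ is the number of slots of $P$ that are proper ancestors of $u$. The *cut* at $u$ deletes the edge from $u$ to its parent, and has *value* $\min\{\alpha(u),\delta(u)\}$. It is *balanced* if its value is zero, or if $\alpha(u)$ and $\delta(u)$ are within a factor of two of each other.

A *dissection* starts with $T$ and cuts pieces until no edge remains. Its value is the sum of the values of its cuts. It is balanced if all its cuts are.

**Lemma 5.** *Every piece with at least two nodes has a balanced cut. Hence a balanced dissection can be found in polynomial time.*

*Proof.* Let $u_0$ be a child of the root in the piece. If the cut at $u_0$ has value zero, we are done. Otherwise $\delta(u_0)=1\le\alpha(u_0)$. Starting at $u_0$, move to a child of largest supply as long as the supply exceeds the demand. Such a child exists, since the supply is then at least two.

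Let $u$ be the node where we stop, so that $\alpha(u)\le\delta(u)$. If $u=u_0$, both numbers are one. Otherwise the parent $w$ of $u$ has $\alpha(w)>\delta(w)$. If $w$ were a slot, we would have $\alpha(u)=\alpha(w)+1>\delta(w)+1=\delta(u)$. So $w$ is a join node, and $\delta(u)=\delta(w)<\alpha(w)\le2\alpha(u)$. ∎

### 3.2 An upper bound

An *assignment* is a matching between leaves and slots in which every matched leaf lies below its slot. Let $P$ be a piece, $Z\subseteq V\cap P$ and $w\in P$. A largest assignment of leaves of $Z$ to slots of $P_w$ has size
$$|Z\cap P_w|-f_Z(w).\tag{3}$$
Indeed, sizes add at a join node, and a slot increases the size by one exactly when a leaf of $Z$ below it is still unassigned.

A *rectangle* is a pair $(B,Y)$ of a set of leaves and a set of slots such that all of $B$ lies below all of $Y$. It *covers* the pairs in $B\times Y$, and its *weight* is $|B|+|Y|$. A family of rectangles inside $P$ *serves* $P$ if, for all $Z$ and $w$ as above, some assignment of $Z$ to the slots of $P_w$ has size (3) and uses only covered pairs.

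**Lemma 6.** *If a family of total weight $\omega$ serves $T$, then $\mathcal H$ has a bipartite representing graph of size $O(n+\omega)$.*

*Proof.* Form a network whose sources are the leaves and whose sinks are the slots. For each rectangle $(B,Y)$ add a $\max\{|B|,|Y|\}$-superconcentrator. Add arcs from the leaves of $B$ to distinct inputs, and from distinct outputs to the slots of $Y$.

Disjoint paths from $Z$ to the slots give an assignment that uses covered pairs. Conversely, given such an assignment, divide its pairs among the rectangles and route each part through its own superconcentrator. By (3) and (2), the largest number of disjoint paths from $Z$ is therefore $|Z|-b_V+r(V\setminus Z)$.

Let $R$ be the split graph, with each $v\in V$ identified with $v^+$. Lemma 2 gives $\nu(R-X)=|I|+n-b_V-|X|+r(X)$, so Lemma 1 applies. ∎

The next lemma says that one rectangle repairs a cut. Its leaf side has only $\alpha(u)$ elements, however many leaves lie below the cut.

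**Lemma 7.** *Let the cut at $u$ split $P$ into $P'=P_u$ and $P''$, served by families $\mathcal F'$ and $\mathcal F''$. There is a rectangle $(B,Y)$ with $|B|=\alpha(u)$ and $|Y|=\delta(u)$ such that $\mathcal F'\cup\mathcal F''\cup\{(B,Y)\}$ serves $P$.*

*Proof.* Let $Y$ be the set of slots of $P$ that are proper ancestors of $u$. Fix a largest assignment of $V\cap P'$ to the slots of $P'$ that is covered by $\mathcal F'$. Let $B$ be the set of leaves of $P'$ that it misses. By (3), $|B|=\alpha(u)$.

Let $Z\subseteq V\cap P$ and $w\in P$. If $w$ is not a proper ancestor of $u$, then $P_w$ is a rooted subtree of $P'$ or of $P''$, and there is nothing to prove. Otherwise put $Z'=Z\cap P'$ and $Z''=Z\cap P''$. Deleting the proper ancestors of $u$ from $P_w$ leaves $P'$ and some other subtrees, which we call *side trees*. We build an assignment in three steps.

1. The fixed assignment matches all of $Z'\setminus B$. Restrict it to these leaves, and augment it within $\mathcal F'$ to a largest assignment of $Z'$ to the slots of $P'$. The unassigned leaves of $Z'$ lie in $B$.
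2. In each side tree take a largest assignment of $Z''$ that is covered by $\mathcal F''$. Augment their union within $\mathcal F''$ to a largest assignment of $Z''$ to the slots of $P''_w$.
3. Use $(B,Y)$ to pair unassigned leaves of $Z'$ with unused slots of $Y\cap P_w$, until one of these two sets is exhausted.

Suppose that all of $Z'$ is assigned. The leaves of $Z''$ can use only slots of $P''_w$, and step 2 assigns as many of them as possible. So the assignment is largest. Otherwise all slots of $Y\cap P_w$ are used, and so is the largest possible number of slots in $P'$ and in each side tree. Again the assignment is largest. ∎

**Corollary 8.** *If $\mathcal H$ has a balanced dissection of value $\Phi$, then $\sigma(\mathcal H)=O(n+\Phi)$.*

*Proof.* The empty family serves a single node. Undo the cuts one at a time, using Lemma 7. A cut of value zero gives a rectangle that covers nothing, and we omit it. Any other cut gives a rectangle of weight at most three times its value. Now apply Lemma 6. ∎

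### 3.3 A lower bound

We show that any representing graph of a separated hierarchy has a nested structure that follows the hierarchy. The first step makes the graph bipartite. In a bipartite graph with sides $A$ and $D$, we write
$$g(X,S)=|X\cup N(S)|-|S|\qquad(X\subseteq D,\ S\subseteq A).$$

**Lemma 9.** *Let $R$ represent $\mathcal H$. There is a bipartite graph $J$ with sides $A$ and $D\supseteq V$, and at most $|E(R)|+3n$ edges, such that*

*(i) $r(X)=\min_{S\subseteq A}g(X,S)$ for all $X\subseteq V$,*

*(ii) $|N(S)|>|S|$ for all non-empty $S\subseteq A$, and*

*(iii) every vertex of $V$ has degree one.*

*Proof.* Call $X\subseteq V$ *free* if some maximum matching of $R$ misses all of $X$. Let $|X|$ be even, and let $G$ consist of a perfect matching on $X$. Then $\nu(R\cup G)=\nu(R)+|X|/2$ holds exactly when $X$ is free. As $R$ represents $\mathcal H$, it also holds exactly when $X$ is independent. So the two notions agree on even sets. Every independent set extends to one of even size $b_V$, and is therefore free. In particular $V\subseteq D_0$.

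Let $\pi(v)$ be the component of $R[D_0]$ that contains $v$. Form the bipartite graph between $A_0$ and the components of $R[D_0]$, with the adjacency inherited from $R$. By the Gallai–Edmonds theorem it satisfies (ii). By the same theorem, $X$ is free if and only if $\pi$ is injective on $X$ and $A_0$ can be matched into the components outside $\pi(X)$. The sets of components that can be avoided in this way form the dual of a transversal matroid. Hence the free sets form a matroid, and by the König–Ore formula its rank function is
$$\rho(X)=\min_S g(\pi(X),S).$$

We have $\rho(V)\ge b_V$. So a free set of size at most $b_V$ extends to a free set of size $b_V$, and is independent. No free set has size $b_V+2$. Therefore $r=\min\{\rho,b_V\}$ and $\rho(V)\le b_V+1$. If $\rho(V)=b_V+1$, add to $A_0$ a vertex adjacent to all of $\pi(V)$. For every $X\subseteq V$, the minimum of $g(\pi(X),S)$ over the sets $S$ containing this vertex is $\rho(V)-1=b_V>0$. In both cases (ii) now holds, and $r(X)=\min_S g(\pi(X),S)$.

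Finally, for each $v\in V$ add two new vertices $v\in D$ and $a_v\in A$, with the edges $va_v$ and $a_v\pi(v)$. For $S\subseteq A_0$ and $Y\subseteq V$,
$$g\big(X,\,S\cup\{a_v:v\in Y\}\big)=|X\setminus Y|+g(\pi(Y),S).$$
This is smallest for $Y=X$, which gives (i). For $X=\emptyset$ it is positive unless $S$ and $Y$ are both empty, which gives (ii). Property (iii) and the edge count are immediate. ∎

For $L\in\mathcal L$ let $S_L$ be an inclusion-minimal minimizer of $g(L,\cdot)$, and let $U_L=L\cup N(S_L)$. Thus $|U_L|-|S_L|=b_L$. Let $J_L$ be the subgraph of $J$ induced by $S_L\cup U_L$.

**Lemma 10.** *Let $\mathcal H$ be separated and $K,L\in\mathcal L$. Then*

*(i) $\nu(J_L-X)=|S_L|-|X|+r(X)$ for all $X\subseteq L$,*

*(ii) $J_K\subseteq J_L$ if $K\subseteq L$, and*

*(iii) $J_K$ and $J_L$ are disjoint if $K\cap L=\emptyset$.*

*Proof.* Let $X\subseteq L$ and $S\subseteq A$. Submodularity gives
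$$g(X,S)+g(L,S_L)\ge g(X,S\cap S_L)+g(L,S\cup S_L),$$
and hence $g(X,S\cap S_L)\le g(X,S)$. So the minimum in Lemma 9(i) is attained inside $S_L$, and the König–Ore formula gives (i). For $X=K$ and $S=S_K$, minimality gives $S_K\subseteq S_L$, which implies (ii).

By (ii), it suffices to prove (iii) for siblings. We have $U_L\cap V=L$. Indeed, if $v\in V\setminus L$ were in $N(S_L)$, deleting its only neighbor from $S_L$ would not increase $g(L,S_L)$. Moreover $S_{\{v\}}=\emptyset$, so $J_{\{v\}}$ is the single vertex $v$. This settles the case in which one of the siblings is a singleton.

If both are groups, then separation and (1) give $r(K\cup L)=b_K+b_L$. By Lemma 9(i),
$$|U_K\cup U_L|-|S_K\cup S_L|\ge|U_K|-|S_K|+|U_L|-|S_L|,$$
that is, $|U_K\cap U_L|\le|S_K\cap S_L|$. Since $N(S_K\cap S_L)\subseteq U_K\cap U_L$, Lemma 9(ii) forces $S_K\cap S_L=\emptyset$. Then $U_K\cap U_L=\emptyset$ as well. ∎

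**Lemma 11.** *If $R$ represents a separated hierarchy, then every dissection, balanced or not, has value at most $|E(R)|+4n$.*

*Proof.* By Lemma 10, every vertex of $J_V$ has a *home*, the smallest $L$ for which it lies in $J_L$. Consider an edge $xy$ of $J_V$ with $x\in A$. Since $N(S_L)\subseteq U_L$ for all $L$, the home of $y$ is contained in the home of $x$.

We define a multiset of upward paths of $T$, called *shortcuts*. An edge of $J_V$ whose ends have homes $K\subsetneq L$ contributes the path from $c_K$ to $c_L$. Every slot of a group $L$ contributes the path from $c_L$ to that slot. There are at most $|E(R)|+4n$ shortcuts.

*Claim. If $f_Z(t_V)=0$, we can select shortcuts so that the edge above each non-root node $u$ lies on exactly $f_Z(u)$ of them.*

Let $X=V\setminus Z$. Build a matching $M$ of $J_V-X$ bottom-up: at each group $L$, take the union of the matchings of its children, and augment it to a maximum matching of $J_L-(X\cap L)$. Covered vertices stay covered, and $S_L$ has no neighbors outside $U_L$. So for every $L$, the matching $M$ covers exactly $\nu(J_L-(X\cap L))$ vertices of $S_L$. By Lemma 10(i) and (2), the number of vertices of $U_L\setminus X$ not matched into $S_L$ is
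$$|U_L|-|S_L|-r(X\cap L)=f_Z(t_L).$$
For $L=V$ this shows that $M$ covers $U_V\setminus X$. Hence exactly $f_Z(t_L)$ edges of $M$ leave $J_L$.

Select the shortcuts contributed by edges of $M$. For each group $L$, with $\varphi=f_Z(c_L)$, select also the shortcuts of its lowest $\min\{q_L,\varphi\}$ slots. The count is correct above each $t_L$. It is then correct above the join nodes of $L$ other than $c_L$, since no shortcut starts or ends at them. Above the node at distance $i\le q_L$ from $c_L$ on the path to $t_L$, the count is
$$\max\{0,\varphi-q_L\}+\max\{0,\min\{q_L,\varphi\}-i\}=\max\{0,\varphi-i\}.$$
This proves the claim.

Now consider a cut of value $\lambda$ at a node $u$ of a piece $P$. Adding one leaf to $Z$ raises $f_Z(u)$ by zero or one. As $\lambda\le\alpha(u)$, some $Z\subseteq V\cap P_u$ has $f_Z(u)=\lambda$. As $\lambda\le\delta(u)$, the function $f_Z$ vanishes at the root of $P$, and hence at all nodes outside $P$. By the claim, $\lambda$ shortcuts use the edge above $u$ and lie entirely in $P$. After the cut, none of them lies within a piece. Therefore different cuts count different shortcuts. ∎

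**Theorem 12.** *Let $\mathcal H$ be a separated hierarchy, and let $\Phi$ be the value of any balanced dissection of any of its slot trees. Then $\sigma(\mathcal H)=\Theta(n+\Phi)$. A bipartite representing graph of this size can be found in polynomial time.*

*Proof.* The upper bound is Corollary 8, and all steps of its construction take polynomial time. Every representing graph has at least $n$ vertices, so Lemma 11 gives $n+\Phi\le5\sigma(\mathcal H)$. ∎

For chains the answer has a geometric form. Removing the largest corner square, the *Durfee square*, from a Young diagram leaves two smaller diagrams. Repeating this in both of them tiles the diagram with squares.

**Corollary 13.** *Let $\mathcal H$ be a chain. Consider the Young diagram with $q_L$ rows of length $b_L$ for every group $L$, and let $\Delta$ be the sum of the side lengths of the squares in its tiling. Then $\sigma(\mathcal H)=\Theta(n+\Delta)$.*

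*Proof.* Order $V$ so that the groups are prefixes. Add all other prefixes to $\mathcal L$, with their ranks as bounds. This does not change the independent sets. Call an element a *column* if it raises the rank of the prefix, and a *row* otherwise. The cells of the diagram correspond to the pairs of a column and a later row.

The slot tree is now a caterpillar with one slot for each row. Cuts at the nodes $t_L$ produce pieces that correspond to intervals of $V$. In such a piece, the supply at a cut is the number of columns before it, and the demand is the number of rows after it. Their difference grows by one with each element. So if the piece contains a cell, it has a cut with $\alpha=\delta\ge1$. This cut removes the Durfee square and leaves the two smaller diagrams. If the piece contains no cell, all these cuts have value zero. The pieces of single elements contribute $O(n)$ in total. We obtain a balanced dissection of value $\Delta+O(n)$. ∎

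### 3.4 Hierarchies of a given depth

The upper bound in this section holds for all hierarchies, separated or not.

**Lemma 14.** *Let $\mathcal H$ have depth at most $h$, where $h\ge2$. Then $\sigma(\mathcal H)=O(nh)$, and $\sigma(\mathcal H)=O(n\log_Wn+nW\log h)$ for every integer $W\ge2$.*

*Proof.* A family that covers every pair of a leaf and a slot above it serves $T$. The rectangles $(L,\text{slots of }L)$ form such a family, of weight at most $nh+n$. So Lemma 6 gives the first bound.

For the second bound we work in the inclusion tree of $\mathcal L$, where a node counts as its own ancestor and descendant. We give every singleton $v$ a set $\mathrm{up}(v)$ of its ancestors, and every node $L$ a set $\mathrm{down}(L)$ of its descendants, so that the two sets meet whenever $v\in L$. Each $K\in\mathcal L$ then defines a rectangle, formed by the elements $v$ with $K\in\mathrm{up}(v)$ and the slots of the groups $L$ with $K\in\mathrm{down}(L)$. These rectangles cover all pairs, and their total weight is
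$$\sum_v|\mathrm{up}(v)|+\sum_Lq_L\,|\mathrm{down}(L)|.\tag{4}$$

The sets are built recursively. A call receives a connected subgraph $C$ of the inclusion tree with $m\ge1$ singletons, and a possibly empty *marked path* that descends from the root of $C$. The first call receives the whole tree and an empty path. A call does the following.

1. Choose at most $W$ nodes whose removal leaves fewer than $m/W$ singletons in each component. For this, repeatedly choose a lowest node with at least $m/W$ remaining singletons in its subtree, and discard that subtree.
2. Add the root of $C$, and a middle node and the last node of the marked path. Close the set under lowest common ancestors. The resulting set $Q$ has at most $2(W+3)$ nodes.
3. For every singleton $v$ of $C$, add its lowest ancestor in $Q$ to $\mathrm{up}(v)$. For every node $L$ of $C$, add all its descendants in $Q$ to $\mathrm{down}(L)$.
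4. In each component of $C-Q$, mark the nodes that have a descendant in $Q$. They form a path from its root, because $Q$ is closed. Recurse on the components that contain singletons.

A singleton takes part in at most $1+\log_Wn$ calls, and belongs to $Q$ in the last of them. If $v\in L$, the first call in which $Q$ meets the path from $v$ to $L$ puts a common node into $\mathrm{up}(v)$ and $\mathrm{down}(L)$.

It remains to bound $|\mathrm{down}(L)|$. Suppose that a component $C'$ of $C-Q$ meets the old marked path. Then its new marked path is the part of the old one inside $C'$. Indeed, if the new path left the old one, the node where it left would be the lowest common ancestor of two nodes of $Q$, and would not lie in $C'$. Since a middle node was removed, the length is at least halved.

The set $\mathrm{down}(L)$ grows only in calls that mark $L$ or put it into $Q$. A marked path has at most $h+1$ nodes, so there are at most $2+\log(h+1)$ such calls. Thus $|\mathrm{down}(L)|=O(W\log h)$. As $\sum_Lq_L\le n$, the bound follows from (4) and Lemma 6. ∎

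**Lemma 15.** *Let $p$ and $s$ be positive integers with $(2p)^s\le h$ and $2(2p)^{ps}\le n$. Then some separated hierarchy with $n$ elements and depth at most $h$ has a dissection of value at least $nps/16$.*

*Proof.* Let $W=2p$, $k=W^{s-1}$ and $\beta_i=(kW)^i$. A *block of level* $0$ is a singleton. A block of level $i+1$ consists of groups $L_1\subset\dots\subset L_k$, where $L_j$ is obtained from $L_{j-1}$ by adding $W+1$ new blocks of level $i$, and $L_0=\emptyset$. The bound of $L_j$ is $jW\beta_i$. Thus each $L_j$ has $\beta_i$ slots, and the whole block has bound $\beta_{i+1}$. Since $W\ge2$, the blocks are separated.

A block of level $i\le p$ has $n_i=(k(W+1))^i$ elements, and
$$\beta_i/n_i\ge1-i/(W+1)\ge1/2 .$$
In particular $n_p\le2W^{ps}\le n$. Let $V$ consist of $\lfloor n/n_p\rfloor$ blocks of level $p$ and enough further singletons to reach $n$ elements. Unless $V$ is a single block, let $b_V$ be the sum of the bounds of its children, rounded down to an even number. Since $\beta_p$ is even, the hierarchy is separated and in normal form. Its depth is at most $pk+1\le W^s\le h$.

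We first cut off the blocks of level $p$. A piece that is a whole block of level $i+1$ is then cut in $s$ rounds.

In each of the first $s-1$ rounds, every piece consists of $W\ell$ consecutive groups $L_j$ with their blocks, for some $\ell$. We cut it into $W$ pieces of $\ell$ groups each, starting from the bottom. The $x$-th of these cuts has supply $W\ell\beta_i$ and demand $(W-x)\ell\beta_i$. Their values sum to $\binom W2\ell\beta_i\ge W^2\ell\beta_i/4$. There are $k/(W\ell)$ pieces, so the round has value at least $\beta_{i+1}/4$.

In the last round we cut off all $k(W+1)$ blocks of level $i$. Each of these cuts has supply and demand $\beta_i$, so this round too has value at least $\beta_{i+1}/4$. We then continue inside the blocks of level $i$.

Every block of level $i\ge1$ thus contributes at least $s\beta_i/4\ge sn_i/8$. On each of the $p$ levels the blocks contain at least $n/2$ elements in total. Completing the dissection arbitrarily gives the claim. ∎

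These two lemmas give the main result.

**Theorem 16.** *For $2\le h\le n$, the maximum of $\sigma(\mathcal H)$ over all hierarchies with $n$ elements and depth at most $h$ is*
$$\Theta\left(n\cdot\min\left\{h,\ \frac{\log n}{\log(2\log_h n)}\right\}\right).$$

*Proof.* Let $\tau=\log_hn\ge1$. For the upper bound apply Lemma 14 with $W=\lceil2\sqrt\tau\,\rceil$. Both $\log_Wn$ and $W\log h\le3\log n/\sqrt\tau$ are $O(\log n/\log2\tau)$.

For the lower bound we may assume $n\ge4$. By Lemmas 11 and 15 and the inequality $\sigma\ge n$, it suffices to find admissible $p$ and $s$ whose product is at least a constant times the stated minimum.

If $\tau<2$, take $p=1$ and $s=\lfloor\frac12\log n\rfloor$. If $\tau\ge2$, take
$$p=\min\{\lfloor h/2\rfloor,\lfloor\tau/2\rfloor\},\qquad s=\lfloor\log h/\log2p\rfloor\ge1 .$$
Then $(2p)^s\le h$ and $2(2p)^{ps}\le h^{2p}\le n$. If $p=\lfloor h/2\rfloor$, then $ps\ge h/3$. Otherwise $p\ge\tau/4$ and $s\ge\log h/(2\log\tau)$, so $ps\ge\log n/(8\log\tau)$. ∎

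### 3.5 Hierarchies that are not separated

Theorem 12 fails without separation. When sibling groups cannot be nearly full at the same time, they can share a part of the representing graph.

**Proposition 17.** *There are hierarchies with arbitrarily large $n$ that have a balanced dissection of value $\Omega(n\log n)$, and yet satisfy $\sigma(\mathcal H)=O(n)$.*

*Proof.* Let $k\ge2$ be a power of two. Take $k$ disjoint copies of the chain $L_0\subset L_1\subset\dots\subset L_k$ with $|L_j|=2k+3j$ and $b_{L_j}=2k+2j$. Let $V$ be their union and $b_V=4k$. Thus $n=5k^2$.

Cut at $c_V$, where the supply is $4k^2$ and the demand is $4k(k-1)$. Then cut off the copies, at value zero. In each copy cut off $L_0$, with supply $2k$ and demand $k$. Halve the rest repeatedly, as in Lemma 15 with $p=1$. In each halving cut the supply is twice the demand, and these cuts have total value $\frac12k\log k$ per copy. By Lemma 5 this extends to a balanced dissection of value $\Omega(n\log n)$.

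We now build a network with one source for each element. Order each copy so that its sets $L_j$ are prefixes.

- Each copy feeds its own $5k$-superconcentrator, $2k$ of whose outputs are the *exits* of the copy.
- All copies share vertices $y_1,\dots,y_{3k}$ and $z_1,\dots,z_{2k}$. In each copy, the $i$-th element outside $L_0$ has an arc to $y_i$. The vertex $y_i$ has arcs to $z_1,\dots,z_{2\lceil i/3\rceil}$.
- The exits and the vertices $z_i$ feed a last superconcentrator, $4k$ of whose outputs are the sinks.

The network has size $O(k^2)=O(n)$. Every path from a set $L_j$ to a sink uses an exit of its copy or one of $z_1,\dots,z_{2j}$. So a set that can be joined to the sinks by disjoint paths is independent.

Conversely, let $X$ be independent. In each copy, route the first $2k$ elements of $X$, or all of them if there are fewer, through the exits. As $|X|\le4k$, elements remain in at most one copy, and at most $2j$ of them lie in its set $L_j$. So the $i$-th remaining element can be routed through $z_i$. Hence the largest number of disjoint paths from any $X\subseteq V$ is $r(X)$.

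Let $R$ be the split graph, with each element $v$ attached as a pendant vertex to its source. Some maximum matching of $R-X$ uses all $n-|X|$ remaining pendant edges. Lemma 2 then gives $\nu(R-X)=n-|X|+|I|+r(X)$, and Lemma 1 applies. ∎

## 4 Conclusion and Open Problems

We determined, up to a constant factor, the worst-case size of a representing graph for every number of elements and every depth. For separated hierarchies we determined the size for each hierarchy, again up to a constant factor.

We note two consequences. First, for $W=2$ the construction of Lemma 14 takes time $O(n\log n)$. So an instance of [5] with total edge capacity $C$ and no isolated vertices reduces to a single maximum matching problem of size $O(C\log C)$. The solution is recovered as in the proof of Lemma 1. The recent preprint [13] gives a randomized algorithm for maximum matching that runs in time $N^{1+o(1)}$ on graphs of size $N$. With it, a maximum H-matching is found in randomized time $C^{1+o(1)}$, which is almost linear for unit capacities.

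Second, the last step of the proof of Proposition 17 turns any gammoid representation of our matroid with $m$ arcs into a representing graph of size $O(n+m)$. Hence the chains with $|L_j|=3j$ and $b_{L_j}=2j$, the blocks of Lemma 15 for $p=1$, have arc-complexity $\Omega(n\log n)$. They are explicit examples for Conjecture 4.2 of [1].

Two problems remain open. The first is whether $\sigma(\mathcal H)$ can be approximated within a constant factor for hierarchies that are not separated. By Proposition 17, this requires measuring how much sibling groups can share. The second is whether the same bounds hold when the groups have lower bounds as well as upper bounds.
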